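\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,amsfonts}
\usepackage[margin=1in]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\begin{center}
{\Large\bf The best and the worst Gaussian dependence between the noises of a partially observed mixed fractional Ornstein--Uhlenbeck process}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
An Ornstein--Uhlenbeck process with drift parameter $\vartheta>0$, started at zero, is observed in noise with a known gain $\mu>0$. The state and observation noises are mixed fractional Brownian motions with the same known Hurst index $H$. We replace the usual independence assumption by an arbitrary known jointly Gaussian coupling, and compute the smallest and the largest local asymptotic minimax risk over all such couplings. Neither depends on $H$.

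If $\vartheta>\mu$, no coupling improves the minimax rate $\sqrt T$, and some couplings rule out consistent estimation. If $\vartheta<\mu$, every coupling allows the rate $\sqrt T$, and one allows an exponential rate in probability. We also find the critical gain above which a suitable coupling lets a given value $\vartheta$ be tested without error in finite time. This gain does depend on $H$. It is strictly below $\vartheta$ unless $H=1/2$, or $H<1/4$ and $\vartheta$ is at most an explicit constant.
\end{abstract}

\section{Introduction}

In linear models driven by fractional noise, the Fisher information for the drift often does not depend on the Hurst index. Brouste and Kleptsyna \cite{BK} found this for a partially observed fractional Ornstein--Uhlenbeck process, and Chigansky and Kleptsyna \cite{CK} for a fully observed process with mixed noise. Cai \cite{Cai} combined the two settings in the system
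\begin{equation}\label{eq:model}
\begin{cases}
\dd X_t=-\vartheta X_t\,\dd t+\dd V_t,\\
\dd Y_t=\mu X_t\,\dd t+\dd W_t,
\end{cases}
\qquad X_0=Y_0=0,\quad t\in[0,T].
\end{equation}
Only $Y$ is observed, and $V$, $W$ are independent copies of the sum $B+B^H$ of a Brownian motion and an independent fractional Brownian motion. The asymptotic variance of the maximum likelihood estimator (MLE) obtained in \cite{Cai} is $1/\II(\vartheta)$, where
\begin{equation}\label{eq:I0}
\II(\vartheta)=\frac1{2\vartheta}-\frac{2\vartheta}{\alpha(\alpha+\vartheta)}+\frac{\vartheta^2}{2\alpha^3},
\qquad \alpha=\sqrt{\vartheta^2+\mu^2}.
\end{equation}
This is also the value for Brownian noises; see \cite{Kut}.

So the common marginal law of $V$ and $W$ has no effect on \eqref{eq:I0}, and it is natural to ask about their joint law. The closest earlier work is that of Brouste \cite{Br}, who proved asymptotic normality of the MLE in a purely fractional model with dependent noises. A fully coupled partially observed Ornstein--Uhlenbeck system was studied recently in \cite{GG}. These papers prescribe the form of the dependence. We know of no bound that holds for all forms of it.

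Here we determine how far \eqref{eq:I0} can be raised or lowered by changing only the dependence. Throughout, $\mu>0$ and $H\in(0,1)$ are known. The noises have spectral density
\[
f(\lambda)=\nu+c_H|\lambda|^{\beta},\qquad \beta=1-2H,\quad c_H=\Gamma(2H+1)\sin\pi H,
\]
where $\nu=1$ for mixed noise. Our results also cover the purely fractional case $\nu=0$.

A \emph{coupling} $R$ is a jointly Gaussian law of $(V,W)$ on $[0,T]$ with these marginals. It is known to the statistician and is the same for all values of the parameter, but it may depend on $T$. It is \emph{stationary} if it is the restriction of a pair with jointly stationary increments. Write $\theta$ for the running value of the drift parameter and $\mathbf P^T_\theta$ for the law of $Y$. For $0<\delta<\vartheta$ the local minimax risk is
\[
\RR_T(R,\vartheta,\delta)=\inf_{\hat\vartheta_T}\ \sup_{|\theta-\vartheta|\le\delta}\E_\theta(\hat\vartheta_T-\theta)^2,
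\]
the infimum being over all estimators. Put $\II_+(\vartheta)=\infty$ for $\vartheta\le\mu$, and
\begin{align}
\II_+(\vartheta)&=\frac1{2\vartheta}-\frac{2(\vartheta+\mu)}{\omega(\omega+\vartheta)}+\frac{(\vartheta+\mu)^2}{2\omega^3},
\qquad \omega=\sqrt{\vartheta^2-\mu^2},\quad \vartheta>\mu,\label{eq:Iplus}\\
\II_-(\vartheta)&=\frac1\pi\int_{\{\lambda^2<\vartheta(\mu-\vartheta)\}}
\Bigl(\frac{\vartheta}{\vartheta^2+\lambda^2}-\frac{\mu-\vartheta}{\mu^2-\vartheta^2-\lambda^2}\Bigr)^2\dd\lambda .\label{eq:Iminus}
\end{align}
Note that $\II_-(\vartheta)>0$ exactly when $\vartheta<\mu$.

\begin{theorem}\label{thm:main}
For every $\vartheta>0$, with $1/\infty=0$ and $1/0=\infty$,
\begin{align}
\lim_{\delta\to0}\ \lim_{T\to\infty}\ T\inf_R\RR_T(R,\vartheta,\delta)&=1/\II_+(\vartheta),\label{eq:best}\\
\lim_{\delta\to0}\ \lim_{T\to\infty}\ T\sup_R\RR_T(R,\vartheta,\delta)&=1/\II_-(\vartheta).\label{eq:worst}
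\end{align}
Here $\lim_{T\to\infty}$ stands for either the lower or the upper limit. The values are unchanged if $R$ ranges over stationary couplings only.
\end{theorem}

The range is wide. As $\mu\to0$, we have $\II\sim5\mu^4/(16\vartheta^5)$ but $\II_+\sim\mu^2/(2\vartheta^3)$. For $\mu$ close to $\vartheta$, $\II_+$ exceeds the information $1/(2\vartheta)$ obtained by observing $X$ itself. The next result describes the cases in which \eqref{eq:best} or \eqref{eq:worst} degenerates.

\begin{theorem}\label{thm:examples}
\begin{enumerate}
\item[(i)] If $\theta_1\ne\theta_2$ have harmonic mean greater than $\mu$, then under some stationary coupling the Kullback--Leibler divergence between $\mathbf P^T_{\theta_1}$ and $\mathbf P^T_{\theta_2}$ is bounded in $T$. No estimator is then consistent at both points.
\item[(ii)] Let $\Theta\subset(0,\mu)$ be a compact interval. There is $M<\infty$ such that every coupling admits an estimator with $\sup_{\Theta}\E_\theta(\bar\vartheta_T-\theta)^2\le M/T$. For $W=-V$ there is an estimator such that $e^{(\mu-\theta)T}(\hat\vartheta_T-\theta)$ is bounded in probability as $T\to\infty$, uniformly in $\theta\in\Theta$.
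\end{enumerate}
\end{theorem}

The Hurst index appears when we consider a single parameter value instead of an interval. Let $\xi$ be a standard Cauchy variable and define
\begin{equation}\label{eq:muc}
\kappa(\omega)=\frac{\E f(\omega\xi)}{\exp\E\log f(\omega\xi)},\qquad
\omega_c=\inf\Bigl\{\omega>0:\ \frac{\kappa(\omega)-1}{\kappa(\omega)+1}\le\frac\omega\vartheta\Bigr\},\qquad
\mu_c=\sqrt{\vartheta^2-\omega_c^2}.
\end{equation}
Let $I_T(\theta,R)$ be the Fisher information of the observation on $[0,T]$.

\begin{theorem}\label{thm:critical}
Fix $\vartheta>0$.
\begin{enumerate}
\item[(i)] If $\mu<\mu_c$, then $\sup_RI_T(\vartheta,R)=T\II_+(\vartheta)+o(T)$. There is a neighbourhood of $\vartheta$ on which the laws $\mathbf P_\theta^T$ are equivalent for every coupling and every $T$.
\item[(ii)] If $\mu>\mu_c$, there are a finite $T$ and a coupling, with cross-covariance of rank one, under which $\mathbf P^T_\vartheta\perp\mathbf P^T_\theta$ for all $\theta\ne\vartheta$.
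\item[(iii)] For mixed noise, $\mu_c=\vartheta$ if and only if either $H=1/2$, or
\[
H<\frac14\quad\text{and}\quad \vartheta\le c_H^{-1/(1-2H)}\Bigl|\sin\frac{\pi}{1-2H}\Bigr| .
\]
For purely fractional noise, $\mu_c=2\vartheta\sqrt{\sin\pi H}/(1+\sin\pi H)$.
\end{enumerate}
\end{theorem}

We do not treat unknown or non-Gaussian couplings, nor the case $\mu=\mu_c$ in Theorem~\ref{thm:critical}.

For stationary couplings, the constants $\II_\pm$ can be guessed by optimizing Whittle's formula at each frequency. The main work is to show that a coupling which mixes different frequencies cannot go beyond them (Propositions~\ref{prop:upper} and~\ref{prop:lower}). The Kalman filter of \cite{BK,Cai} is not available for such couplings, and we use no result of those papers. Instead we write the observation operator as a rank-one perturbation of a normal operator. This idea comes from the Krein--de Branges theory \cite{dB,DM}, which was applied to fractional Brownian motion in \cite{DvZ}. The function $\log\kappa$ is the entropy used by Bessonov and Denisov \cite{BD} in spectral theory.

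Section~\ref{sec:rep} gives the operator representation of the model. Section~\ref{sec:info} relates risk to information and treats stationary couplings. Sections~\ref{sec:upper} and~\ref{sec:lower} contain the bounds for general couplings. Section~\ref{sec:ex} proves Theorem~\ref{thm:examples} and completes the proof of Theorem~\ref{thm:main}. Section~\ref{sec:crit} identifies the critical gain.

\section{Canonical representation of the coupled model}\label{sec:rep}

\subsection{Couplings and the covariance of the observation}

Let $\HH$ be the completion of the real space $C_c^\infty(\R)$ in the norm
\[
\|\phi\|^2=\frac1{2\pi}\int|\hat\phi(\lambda)|^2f(\lambda)\,\dd\lambda,\qquad \hat\phi(\lambda)=\int e^{i\lambda t}\phi(t)\,\dd t .
\]
We complexify it when necessary. A bounded function of $\lambda$ acts on $\HH$ as a Fourier multiplier. Call such a function $u$ \emph{symmetric} if $u(-\lambda)=\overline{u(\lambda)}$. The Hilbert--Schmidt norm is $\|\cdot\|_2$, and a dot denotes $\partial_\theta$. Constants $c,M>0$ may change from line to line. They do not depend on $T\ge1$, on the coupling, or on $\theta$ in a given compact set.

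The Hilbert transform is bounded on $L^2(|\lambda|^\beta\dd\lambda)$ for $|\beta|<1$; see \cite{HMW}. Hence multiplication $P_T$ by the indicator of $[0,T]$ is bounded on $\HH$, uniformly in $T\le\infty$. Let $\HH_T$ be its range, and let $\Pi$ be the orthogonal projection onto $\HH_T$. The Wiener integrals $V(\phi)=\int\phi\,\dd V$ and $W(\phi)$ are isometries on $\HH_T$. Couplings therefore correspond to contractions $R$ of $\HH_T$ through
\[
\E\,V(\psi)W(\phi)=\ip{\psi}{R\phi}.
\]
Every symmetric function $\rho$ with $|\rho|\le1$ gives a stationary coupling $R_\rho=\Pi\rho|_{\HH_T}$.

For $\re z>0$ define operators on $\HH_T$ by
\[
J_z=P_T(z+i\lambda)^{-1},\qquad K_z=\mu J_z,\qquad\text{and put}\quad k_z(\lambda)=\frac{\mu}{z+i\lambda}.
\]
Thus $(J_z\phi)(s)=\int_s^Te^{-z(t-s)}\phi(t)\,\dd t$ for $s\in[0,T]$, and $\|J_z\|\le M/\re z$. Direct computation for smooth $\phi$, followed by continuous extension, gives
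\begin{gather}
J_z-J_{z'}=(z'-z)J_zJ_{z'},\label{eq:resolvent}\\
(\theta+i\lambda)^{-1}\phi=J_\theta\phi+\ell_\theta(\phi)\,e^{\theta s}\mathbf 1_{\{s<0\}},\qquad
\ell_\theta(\phi)=\int_0^Te^{-\theta t}\phi(t)\,\dd t .\label{eq:rankone}
\end{gather}
By \eqref{eq:model}, $Y(\phi)=W(\phi)+V(K_\theta\phi)$. So the covariance operator of the observation is
\begin{equation}\label{eq:C}
C_\theta=1+K_\theta^*K_\theta+K_\theta^*R+R^*K_\theta .
\end{equation}
Since $\|R\|\le1$, expanding the squares shows that
\begin{equation}\label{eq:below}
\ip{C_\theta\phi}{\phi}\ge\max\Bigl\{(1-\|R\|^2)\|\phi\|^2,\ \bigl(\|\phi\|-\|K_\theta\phi\|\bigr)^2,\ \|(1+R^*K_\theta)\phi\|^2\Bigr\}.
\end{equation}

\subsection{Diagonal form of the observation operator}

For uniformly bounded families of operators, write $A\equiv A'$ if $A-A'$ has uniformly bounded rank. This relation is preserved by sums, products, adjoints and uniformly bounded inverses. For Hilbert--Schmidt operators it implies $\|A\|_2^2=\|A'\|_2^2+O(1)$ and $\tr A^2=\tr A'^2+O(1)$. Let $q(\lambda)=(1-i\lambda)/(1+i\lambda)$.

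\begin{lemma}\label{lem:diag}
For each $T<\infty$ there are an orthonormal basis $(\varphi_j)$ of the complexified space $\HH_T$ and points $\lambda_j\in\R\cup\{\infty\}$ with the following properties. Write $u(\Lambda)$ for the operator $\varphi_j\mapsto u(\lambda_j)\varphi_j$.
\begin{enumerate}
\item[(a)] The operator $u(\Lambda)$ is real if $u$ is symmetric.
\item[(b)] For $\re z>0$, the rank of $K_z-k_z(\Lambda)$ is at most one. For each integer $n$, $\Pi q^n|_{\HH_T}\equiv q^n(\Lambda)$.
\item[(c)] If $u$ is even, almost everywhere continuous, and $|u|\le M/(1+\lambda^2)$, then
\[
\lim_{T\to\infty}\frac1T\sum_ju(\lambda_j)=\frac1{2\pi}\int u(\lambda)\,\dd\lambda .
\]
\end{enumerate}
Moreover, $\|K_\theta\|_2+\|\dot C_\theta\|_2+\|\ddot C_\theta\|_2\le M\sqrt T$.
\end{lemma}

\begin{proof}
Put $m=(1+i\lambda)^{-1}$. We first show that
\begin{equation}\label{eq:HS}
\frac1T\|m^n\Pi\|_2^2\longrightarrow\frac1{2\pi}\int|m|^{2n}\dd\lambda,\qquad n\ge1 .
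\end{equation}
Let $n_T(\lambda)$ be the squared norm of the functional $\phi\mapsto\hat\phi(\lambda)$ on $\HH_T$. Summation over an orthonormal basis gives $\|m^n\Pi\|_2^2=\frac1{2\pi}\int|m|^{2n}fn_T\,\dd\lambda$. Let $D_T(x)=\int_0^Te^{ixt}\dd t$, and let $F_T=|D_T|^2/(2\pi T)$ be the Fej\'er kernel. We have the classical bounds
\[
\frac{f}{F_T*f}\le\frac{fn_T}T\le f\cdot\bigl(F_T*(1/f)\bigr).
\]
The first follows by testing with $e^{-i\lambda t}\mathbf 1_{[0,T]}$. The second is the Cauchy--Schwarz inequality applied to $2\pi\hat\phi=D_T*\hat\phi$. Both bounds tend to $1$ for $\lambda\ne0$, by Fej\'er's theorem.

The upper bound is at most $M(1+|\lambda|^\beta)$. For $\nu=1$ this holds because $1/f\le1$. For $\nu=0$ the bound is a function of $x=T\lambda$ which is continuous off zero, is $O(|x|^\beta)$ at zero, and tends to $1$ at infinity. Dominated convergence proves \eqref{eq:HS}. The last assertion of the lemma follows, since $\dot J_\theta=-J_\theta^2$.

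By \eqref{eq:rankone}, the operator $2J_1-1$ agrees with the isometry $q$ on the hyperplane $\ker\ell_1$. It is Fredholm of index zero because $J_1$ is compact. The image of this hyperplane thus has codimension one, and the restriction extends to a real orthogonal operator $O$ on $\HH_T$. The operator $N=(1+O)/2$ is real and normal. It differs from $J_1$ by rank at most one, so it is compact. Its eigenvalues lie on the circle $|2z-1|=1$, and we write them as $(1+i\lambda_j)^{-1}$. Take for $(\varphi_j)$ a basis of eigenvectors. Then (a) holds.

By \eqref{eq:resolvent}, $J_z=J_1(1+(z-1)J_1)^{-1}$, and hence
\[
K_z-k_z(\Lambda)=\mu\,(1+(z-1)J_1)^{-1}(J_1-N)(1+(z-1)N)^{-1}.
\]
Also $q\Pi\equiv O\Pi$ and $O=q(\Lambda)$. Taking powers and adjoints gives (b).

Finally, $N^n\Pi\equiv m^n\Pi$, so \eqref{eq:HS} proves (c) for $u=(1+\lambda^2)^{-n}$. Put $x_j=(1+\lambda_j^2)^{-1}$. All moments of the finite measures $T^{-1}\sum_jx_j\delta_{x_j}$ on $[0,1]$ converge. These measures therefore converge weakly to the image of $\dd\lambda/(2\pi(1+\lambda^2))$ under $\lambda\mapsto(1+\lambda^2)^{-1}$. The portmanteau theorem gives (c).
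\end{proof}

\section{Fisher information and minimax risk}\label{sec:info}

\subsection{Two general bounds}

If $C_\theta$ is invertible, the Fisher information is
\[
I_T(\theta,R)=\tfrac12\tr(C_\theta^{-1}\dot C_\theta)^2 .
\]
This is half the squared Hilbert--Schmidt norm of the form $\dot C_\theta$ in the inner product defined by $C_\theta$. If $C_\theta$ is bounded below on a subspace $\EE$, we define $I_T^\EE$ by restricting both forms to $\EE$. It is the information in $(Y(\phi))_{\phi\in\EE}$. It increases with $\EE$, and $I_T$ is its supremum over finite-dimensional $\EE$.

Suppose that $C_\theta$ is invertible on a compact interval $\Theta$. Let $p$ be a smooth probability density on $\Theta$ that vanishes at the endpoints and satisfies $\int\dot p^2/p<\infty$. The van Trees inequality \cite{GL} states that every estimator satisfies
\begin{equation}\label{eq:vT}
\int\E_\theta(\hat\vartheta_T-\theta)^2p(\theta)\,\dd\theta\ \ge\ \Bigl(\int I_T(\theta,R)\,p(\theta)\,\dd\theta+\int\frac{\dot p^2}{p}\,\dd\theta\Bigr)^{-1}.
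\end{equation}
Its finite-dimensional version suffices here. Indeed, by martingale convergence, the Bayes risks based on finitely many coordinates of $Y$ decrease to the full Bayes risk. The next lemma gives a bound in the other direction.

\begin{lemma}\label{lem:attain}
Fix $\vartheta,c>0$. Suppose that $\EE$ is finite-dimensional, $C_\vartheta\ge c$ on $\EE$, and $I^\EE_T(\vartheta,R)\ge cT$. Then
\[
\RR_T(R,\vartheta,\delta)\le(1+M\delta)/I_T^\EE(\vartheta,R)\qquad\text{for }\delta\le\delta_0,
\]
where $M$ and $\delta_0>0$ do not depend on $T$, $R$ or $\EE$.
\end{lemma}

\begin{proof}
Compress all operators to $\EE$, and let $y$ be the vector of observations in an orthonormal basis of $\EE$. Put $I=I_T^\EE(\vartheta,R)$, $A=C_\vartheta^{-1}\dot C_\vartheta C_\vartheta^{-1}$ and $S=\frac12y^\top Ay$. The mean $g(\theta)=\E_\theta S=\frac12\tr(AC_\theta)$ satisfies $\dot g(\vartheta)=I$ and $|\ddot g|\le\|A\|_2\|\ddot C_\theta\|_2\le MT$. Thus $\dot g\ge(1-M\delta)I$ for $|\theta-\vartheta|\le\delta$. On this interval $C_\theta\le(1+M\delta)C_\vartheta$, so
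\[
\operatorname{Var}_\theta S=\tfrac12\|C_\theta^{1/2}AC_\theta^{1/2}\|_2^2\le(1+M\delta)^2I .
\]
Let $\hat\vartheta_T$ be the point of the interval at which $g$ is closest to $S$. Then $|\hat\vartheta_T-\theta|\le|S-g(\theta)|/\min\dot g$, which gives the claim.
\end{proof}

\subsection{Stationary couplings}

Let $\mathcal P$ be the set of finite real linear combinations $\rho$ of the functions $q^n$, $n\in\mathbb Z$, with $\sup|\rho|<1$. For a symmetric $\rho$ with $|\rho|\le1$, put
\[
h=1+|k_\theta|^2+2\re(\bar\rho k_\theta),\qquad \II_\rho(\theta)=\frac1{4\pi}\int(\dot h/h)^2\,\dd\lambda .
\]
Note that $h\ge\max\{1-|\rho|^2,(1-|k_\theta|)^2\}$ and $|\dot h|\le M/(1+\lambda^2)$. For $\rho=0$ the integral equals \eqref{eq:I0}.

\begin{proposition}\label{prop:stat}
For $\rho\in\mathcal P$ we have $I_T(\theta,R_\rho)/T\to\II_\rho(\theta)$, and, in the sense of Theorem~\ref{thm:main},
\[
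\lim_{\delta\to0}\lim_{T\to\infty}T\,\RR_T(R_\rho,\vartheta,\delta)=1/\II_\rho(\vartheta).
\]
\end{proposition}

\begin{proof}
By \eqref{eq:below}, $C_\theta\ge1-\sup|\rho|^2>0$. Lemma~\ref{lem:diag}(b) gives $C_\theta^{-1}\dot C_\theta\equiv(\dot h/h)(\Lambda)$, and part (c) gives the first limit. The ratio $I_T/T$ is locally bounded in $\theta$, and $\II_\rho$ is continuous. The second limit now follows from \eqref{eq:vT} and Lemma~\ref{lem:attain}.
\end{proof}

We next optimize over $\rho$. Write $k=k_\theta$ and $r=\theta^2+\lambda^2$. For real $s$,
\begin{equation}\label{eq:ab}
\dot h-sh=a_s+2\re(\bar\rho\,b_s),\qquad
a_s=-\frac{2\mu^2\theta}{r^2}-s\Bigl(1+\frac{\mu^2}r\Bigr),\qquad b_s=\dot k-sk .
\end{equation}
A calculation gives
\begin{equation}\label{eq:disc}
r^2|b_s|^2=\mu^2(s^2r+2s\theta+1),\qquad
r^2\bigl(a_s^2-4|b_s|^2\bigr)=\Bigl(s(r-\mu^2)-\frac{2\mu^2\theta}r\Bigr)^2-4\mu^2 .
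\end{equation}
Define
\[
\sigma_+=\frac{2\mu(\mu\theta+r)}{r(r-\mu^2)}\,\mathbf 1_{\{r>\mu^2\}},\qquad
\sigma_-=\frac{2\mu(\mu\theta-r)}{r(\mu^2-r)}\,\mathbf 1_{\{r<\mu\theta\}} .
\]
Then
\begin{equation}\label{eq:touch}
a_s=-2|b_s|<0\qquad\text{if }\ s=\sigma_+,\ r>\mu^2,\qquad\text{or if }\ s=-\sigma_-,\ r\le\mu\theta<\mu^2 .
\end{equation}
Indeed, in both cases the last expression in \eqref{eq:disc} vanishes. The inequality $a_s<0$ is clear in the first case. In the second it reduces to $2\mu\theta<r+\mu^2$, which holds because $r\ge\theta^2$ and $\theta\ne\mu$.

On their supports, $\sigma_+=2(\theta+\mu)/(r-\mu^2)-2\theta/r$ and $\sigma_-=2\theta/r-2(\mu-\theta)/(\mu^2-r)$. Using $\int(\lambda^2+x^2)^{-1}(\lambda^2+y^2)^{-1}\dd\lambda=\pi/(xy(x+y))$, we obtain
\begin{equation}\label{eq:Isigma}
\II_\pm(\theta)=\frac1{4\pi}\int\sigma_\pm^2\,\dd\lambda .
\end{equation}
For $\theta\le\mu$ the integral of $\sigma_+^2$ diverges at $r=\mu^2$, in agreement with our convention.

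\begin{lemma}\label{lem:opt}
For every $\theta>0$, $\sup_{\rho\in\mathcal P}\II_\rho(\theta)\ge\II_+(\theta)$. If $\theta<\mu$, then $\inf_{\rho\in\mathcal P}\II_\rho(\theta)\le\II_-(\theta)$.
\end{lemma}

\begin{proof}
Regard a symmetric $\rho$ with $|\rho|\le1$ as a function of $q$ on the unit circle. Let $\rho_n$ be its $n$th Fej\'er mean multiplied by $1-1/n$. Then $\rho_n\in\mathcal P$ and $\rho_n\to\rho$ almost everywhere. The convergence is uniform if $\rho$ is continuous on $\R\cup\{\infty\}$.

For the first claim, take $\rho=b_s/|b_s|$ with $s=\sigma_+(\lambda)$ on $\{r>\mu^2\}$, and $\rho=0$ elsewhere. On that set $h>0$, and $\dot h/h=\sigma_+$ by \eqref{eq:ab} and \eqref{eq:touch}. Apply Fatou's lemma.

For the second claim, take $\rho=\min(1,\mu\theta/r)\,b_s/|b_s|$ with $s=-\sigma_-(\lambda)$. This function is continuous and vanishes at infinity. Where $r\le\mu\theta$, we have $|k|>1$ and $\dot h=-\sigma_-h$. Where $r>\mu\theta$, we have $|\rho|<1$ and $\dot h=0$, since $|b_0|=\mu/r$. So $h$ is positive and continuous on $\R\cup\{\infty\}$, hence bounded below. Dominated convergence gives $\II_{\rho_n}\to\II_-$.
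\end{proof}

\section{Upper bound for the information under arbitrary couplings}\label{sec:upper}

\subsection{An operator inequality}

\begin{proposition}\label{prop:upper}
Let $\Theta\subset(\mu,\infty)$ be compact and let $c>0$. There is $M$ such that, for all $T$, $R$ and $\theta\in\Theta$ with $C_\theta\ge c$,
\[
I_T(\theta,R)\le\frac12\sum_j\sigma_+(\lambda_j)^2+M .
\]
\end{proposition}

\begin{proof}
In this proof a function of $\lambda$ denotes the corresponding function of $\Lambda$, and a subscript $j$ denotes its value at $\lambda_j$. Let $C^0$ be given by \eqref{eq:C} with $k=k_\theta$ in place of $K_\theta$. Since $\|k\|\le\mu/\theta$, we have $C^0\ge(1-\mu/\theta)^2$. Lemma~\ref{lem:diag}(b) then gives $I_T=I^0+O(1)$, where $I^0=\frac12\tr((C^0)^{-1}\dot C^0)^2$.

First we pass to a unitary coupling. On $\HH_T\oplus\HH_T$ consider the Halmos dilation
\[
U=\begin{pmatrix}R&(1-RR^*)^{1/2}\\(1-R^*R)^{1/2}&-R^*\end{pmatrix}.
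\]
Assign $\lambda_j=\infty$ to a basis of the second summand, so that $k=\dot k=0$ there. Put $L=U+k$, $G=L^{-1}$ and $Z=\dot kG$. Then $C^0$ is the compression of $L^*L$ to the first summand, and $\partial_\theta(L^*L)=L^*(Z+Z^*)L$. Information increases with the subspace, so
\begin{equation}\label{eq:Z}
I^0\le\tfrac12\|Z+Z^*\|_2^2=\|Z\|_2^2+\re\tr Z^2 .
\end{equation}

Next we choose a variable in which $Z$ is affine. Put $w=1-|k|^2$. From $UG=1-kG$ and $U^*U=1$ we get $G^*wG+kG+G^*\bar k=1$. Therefore
\[
(G+\bar k/w)^*\,w\,(G+\bar k/w)=1+|k|^2/w=1/w .
\]
In other words, $\Omega=w^{1/2}(G+\bar k/w)w^{1/2}$ is an isometry. With $u=-\dot k\bar k/w$ and $v=\dot k/w$, we have
\[
Z=w^{1/2}(u+v\Omega)w^{-1/2}.
\]
The right side of \eqref{eq:Z} thus equals
\begin{equation}\label{eq:four}
2\sum_j(\re u_j)^2+4\sum_j\re u_j\,\re(v_j\Omega_{jj})+\re\tr(v\Omega)^2+\sum_{j,l}w_j|v_j|^2\,|\Omega_{jl}|^2\,w_l^{-1}.
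\end{equation}
The second term is at most $4\sum|\re u_j|\,|v_j|$. The third is at most $\|v\Omega\|_2^2\le\sum|v_j|^2$.

For the fourth term, observe that $w|v|^2=\mu^2/(r(r-\mu^2))$ and $1/w=r/(r-\mu^2)$ both decrease with $r$. Hence any two index sets $S=\{j:w_j|v_j|^2>s\}$ and $S'=\{l:1/w_l>s'\}$ are nested. All row and column sums of $(|\Omega_{jl}|^2)$ are at most one, so
\[
\sum_{j\in S,\ l\in S'}|\Omega_{jl}|^2\le\min(|S|,|S'|)=|S\cap S'| .
\]
Integration over $s,s'>0$ bounds the fourth term by $\sum|v_j|^2$.

Altogether, \eqref{eq:four} is at most $2\sum(|\re u_j|+|v_j|)^2$. Finally, $\re u=\mu^2\theta/(r(r-\mu^2))$ and $|v|=\mu/(r-\mu^2)$, so $|\re u|+|v|=\sigma_+/2$.
\end{proof}

\subsection{Invertibility of the covariance}

The hypothesis $C_\theta\ge c$ can fail even for $\theta>\mu$, as Section~\ref{sec:crit} will show. It cannot fail throughout an interval.

\begin{lemma}\label{lem:montel}
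Let $R_n$ be couplings on $[0,T_n]$, and let $\Theta\subset(\mu,\infty)$ be an interval of positive length. There are a subsequence, a subinterval $\Theta'$ of positive length and a number $c'>0$ such that $C_\theta\ge c'$ on $\Theta'$ along the subsequence.
\end{lemma}

\begin{proof}
For $\re z>\mu$, the operator $L_z=1+R_n^*k_z(\Lambda)$ has an inverse of norm at most $(1-\mu/\re z)^{-1}$. Write
\[
1+R_n^*K_z=L_z(1+A_z),\qquad A_z=L_z^{-1}R_n^*\bigl(K_z-k_z(\Lambda)\bigr).
\]
The operator $A_z$ is analytic in $z$, has rank at most one, and satisfies $\|A_z\|\le M/(\re z-\mu)$. The functions $d_n(z)=1+\tr A_z$ therefore form a normal family. Along a subsequence they converge locally uniformly to an analytic function $d$. Since $|d(z)-1|\le M/(\re z-\mu)$, this function is not identically zero.

Choose a compact subinterval $\Theta'$ free of zeros of $d$. The identity $(1+A_z)^{-1}=1-A_z/d_n(z)$ shows that $(1+R_n^*K_\theta)^{-1}$ is uniformly bounded on $\Theta'$ for large $n$ in the subsequence. The third bound in \eqref{eq:below} completes the proof.
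\end{proof}

\begin{proof}[Proof of \eqref{eq:best}]
The inequality $\le$ follows from Proposition~\ref{prop:stat} and Lemma~\ref{lem:opt}, which use only stationary couplings. For the reverse inequality we may assume that $\vartheta-\delta>\mu$. Choose $T_n\to\infty$ and $R_n$ along which $T\RR_T$ tends to $\liminf_TT\inf_R\RR_T$. Apply Lemma~\ref{lem:montel} to $\Theta=[\vartheta-\delta,\vartheta+\delta]$, and use \eqref{eq:vT} with a density on $\Theta'$. Proposition~\ref{prop:upper}, Lemma~\ref{lem:diag}(c), \eqref{eq:Isigma} and dominated convergence give
\[
\liminf_{T\to\infty}T\inf_R\RR_T(R,\vartheta,\delta)\ge1/\max_{\Theta}\II_+ .
\]
Now let $\delta\to0$.
\end{proof}

\section{Lower bound for the information under arbitrary couplings}\label{sec:lower}

Let $\mathcal B(\eta)$ be the real subspace of $\HH_T$ onto which $\mathbf 1_{[-\eta,\eta]}(\Lambda)$ projects. Its dimension is the number of indices with $|\lambda_j|\le\eta$, which is finite.

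\begin{proposition}\label{prop:lower}
Let $\vartheta<\mu$. There are finite-dimensional subspaces $\EE\subset\HH_T$, not depending on the coupling, such that $C_\vartheta\ge(\sqrt{\mu/\vartheta}-1)^2$ on $\EE$ and
\[
\inf_RI_T^\EE(\vartheta,R)\ge T\II_-(\vartheta)-o(T).
\]
\end{proposition}

\begin{proof}
All quantities are evaluated at $\theta=\vartheta$. We have $\dot K=-K^2/\mu$ and $\dot k=-k^2/\mu$. By Lemma~\ref{lem:diag}(b), both $K=k(\Lambda)$ and $\dot K=\dot k(\Lambda)$ hold on a subspace $\EE_0$ of codimension at most two. Put $\eta_*=\sqrt{\vartheta(\mu-\vartheta)}$ and $\EE=\EE_0\cap\mathcal B(\eta_*)$. On $\EE$ we have $\|K\phi\|\ge\sqrt{\mu/\vartheta}\,\|\phi\|$, so \eqref{eq:below} gives the bound on $C_\vartheta$.

Fix $\eta\in[0,\eta_*)$, and put $s=-\sigma_-(\eta)<0$ and $\tau=|b_s(\eta)|>0$. For $\phi\in\EE_0$ and any contraction $R$,
\[
\ip{(\dot C-sC)\phi}{\phi}=\ip{a_s(\Lambda)\phi}{\phi}+2\ip{b_s(\Lambda)\phi}{R\phi}\le\ip{\Phi(\Lambda)\phi}{\phi},
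\qquad \Phi=a_s+\frac{|b_s|^2}\tau+\tau .
\]
By \eqref{eq:touch}, $\Phi(\eta)=0$. By \eqref{eq:ab} and \eqref{eq:disc},
\[
r^2\Phi=(\tau-s)r^2+\mu^2\Bigl(\frac{s^2}\tau-s\Bigr)r+\frac{\mu^2(2s\vartheta+1)}\tau-2\mu^2\vartheta .
\]
This expression increases with $r$, because $s<0$. Hence $\Phi\le0$ on $[-\eta,\eta]$, and
\begin{equation}\label{eq:band}
-\ip{\dot C\phi}{\phi}\ge\sigma_-(\eta)\ip{C\phi}{\phi}\qquad\text{for }\phi\in\EE_0\cap\mathcal B(\eta).
\end{equation}

List the points $\lambda_j\in(-\eta_*,\eta_*)$ so that $|\lambda_1|\le\dots\le|\lambda_n|$. For $\eta=|\lambda_{j+2}|$, the subspace in \eqref{eq:band} has dimension at least $j$. By the min--max principle, the $j$th largest eigenvalue of $-\dot C$ relative to $C$ on $\EE$ is at least $\sigma_-(\lambda_{j+2})$. Therefore
\[
I_T^\EE(\vartheta,R)\ge\frac12\sum_{j=3}^n\sigma_-(\lambda_j)^2
\]
for every $R$. Lemma~\ref{lem:diag}(c) and \eqref{eq:Isigma} finish the proof.
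\end{proof}

\begin{proof}[Proof of \eqref{eq:worst} for $\vartheta<\mu$]
Proposition~\ref{prop:lower} and Lemma~\ref{lem:attain} give the inequality $\le$. Proposition~\ref{prop:stat} and Lemma~\ref{lem:opt} give the inequality $\ge$, using only stationary couplings.
\end{proof}

\section{Loss of consistency and the exponential rate}\label{sec:ex}

\subsection{A coupling that confuses two values}

\begin{proof}[Proof of Theorem~\ref{thm:examples}(i)]
Take $\rho=-(k_{\theta_1}+k_{\theta_2})/2$. Then $\sup|\rho|=\frac\mu2(\theta_1^{-1}+\theta_2^{-1})<1$. By \eqref{eq:below}, the operators $C_{\theta_1}$ and $C_{\theta_2}$ are bounded above and below uniformly in $T$. By \eqref{eq:rankone},
\[
R_\rho\equiv-\tfrac12(K_{\theta_1}+K_{\theta_2}).
\]
If the right side is substituted for $R$ in \eqref{eq:C}, the results for $\theta_1$ and $\theta_2$ are equal. Hence $C_{\theta_1}\equiv C_{\theta_2}$.

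The operator $C_{\theta_2}^{-1/2}C_{\theta_1}C_{\theta_2}^{-1/2}$ thus has a bounded number of eigenvalues $x_j\ne1$, and they lie in a fixed compact subset of $(0,\infty)$. The divergence $\frac12\sum(x_j-1-\log x_j)$ is therefore bounded. Consequently the sum of the two error probabilities of any test between $\theta_1$ and $\theta_2$ is bounded away from zero.
\end{proof}

If $\vartheta\ge\mu$, every neighbourhood of $\vartheta$ contains such a pair. Then $\RR_T(R_\rho,\vartheta,\delta)$ stays bounded away from zero. This proves \eqref{eq:worst} for $\vartheta\ge\mu$ and completes the proof of Theorem~\ref{thm:main}.

\subsection{Estimation when the drift is smaller than the gain}

The second estimator below uses the mechanism familiar from a noninvertible moving average with known initial value.

\begin{proof}[Proof of Theorem~\ref{thm:examples}(ii)]
Choose $\eta>0$ with $\theta^2+\eta^2<\mu\theta$ on $\Theta$. Let $S$ be the sum of $Y(\phi)^2$ over a real orthonormal basis of $\mathcal B(\eta)$. Then $\operatorname{Var}_\theta S\le MT$. By Lemma~\ref{lem:diag}, for large $T$ and every coupling,
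\[
\partial_\theta\E_\theta S=\sum_{|\lambda_j|\le\eta}\ip{\dot C_\theta\varphi_j}{\varphi_j}
\le\sum_{|\lambda_j|\le\eta}\Bigl(-\frac{2\mu^2\theta}{(\theta^2+\lambda_j^2)^2}+\frac{2\mu}{\theta^2+\lambda_j^2}\Bigr)+M\le-cT .
\]
Inverting the mean as in Lemma~\ref{lem:attain} gives an estimator $\bar\vartheta_T\in\Theta$ with risk at most $M/T$.

Now let $W=-V$, so that $\dd Y_t=(\mu-\theta)X_t\,\dd t-\dd X_t$. For $u\in\Theta$, integration by parts gives
\[
\mathcal Y_T(u):=\int_0^Te^{-(\mu-u)t}\dd Y_t=(u-\theta)\mathcal X_T(u)-e^{-(\mu-u)T}X_T,
\qquad \mathcal X_T(u):=\int_0^Te^{-(\mu-u)t}X_t\,\dd t .
\]
Let $\hat\vartheta_T$ be the smallest minimizer of $|\mathcal Y_T(u)|$ over those $u\in\Theta$ with $|u-\bar\vartheta_T|\le T^{-1/4}$. With probability tending to one this set contains $\theta$, and then
\begin{equation}\label{eq:exp}
|\hat\vartheta_T-\theta|\,|\mathcal X_T(\hat\vartheta_T)|\le|X_T|\bigl(e^{-(\mu-\hat\vartheta_T)T}+e^{-(\mu-\theta)T}\bigr).
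\end{equation}
The uniform boundedness of the cut-offs $P_t$ gives $\sup_t\E_\theta X_t^2\le M$. So $\sup_\Theta|\mathcal X_T'|$ is bounded in $L^1$. It follows that $\mathcal X_T(\hat\vartheta_T)$ converges in probability to
\[
\mathcal X_\infty(\theta)=\frac1\mu\int_0^\infty e^{-(\mu-\theta)t}\dd V_t,
\]
a Gaussian variable whose variance is bounded below on $\Theta$. Since $\max\Theta<\mu$, inequality \eqref{eq:exp} first shows that $T|\hat\vartheta_T-\theta|\to0$ in probability. A second use of \eqref{eq:exp} gives the stated rate. All these estimates are uniform in $\theta\in\Theta$.
\end{proof}

\section{Derivation of the critical gain via the Szeg\H{o}--Krein formula}\label{sec:crit}

\subsection{The norm of the observation operator}

In this subsection $T=\infty$. The spaces $\HH_T$ with $T<\infty$ are invariant under $J_\vartheta$, and their union is dense in $\HH_\infty$. Write $e_x(t)=e^{-xt}\mathbf 1_{\{t>0\}}$, so that $J_\vartheta e_x=e_x/(\vartheta+x)$. Put
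\[
\Psi(\omega)=\frac1\omega\cdot\frac{\kappa(\omega)-1}{\kappa(\omega)+1}.
\]

\begin{proposition}\label{prop:norm}
On $\HH_\infty$ we have $\|J_\vartheta\|=1/\mu_c$. The function $\Psi$ is nonincreasing.
\end{proposition}

\begin{proof}
For $\omega>0$,
\begin{equation}\label{eq:SK}
\|e_\omega\|^2=\frac{\E f(\omega\xi)}{2\omega},\qquad \|\ell_\omega\|^2=\frac1{2\omega\exp\E\log f(\omega\xi)} .
\end{equation}
The first formula is immediate. The second is the Szeg\H{o}--Krein formula \cite{DM}, and we recall the argument. Let $\chi$ be the outer function in the right half-plane with $|\chi|^2=f$ on the boundary. The map $\psi\mapsto\chi(z)\ell_z(\psi)$ is an isometry of $\HH_\infty$ into the Hardy space $H^2$. Its range is invariant under multiplication by $e^{-tz}$, $t\ge0$, and contains the outer function $\chi(z)/(1+z)$. It is therefore all of $H^2$. Evaluation at $\omega$ has squared norm $1/(2\omega)$ on $H^2$, and $|\chi(\omega)|^2=\exp\E\log f(\omega\xi)$.

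Consider the rank-one idempotent $Q\psi=2\omega\ell_\omega(\psi)e_\omega$. The operator $2\omega J_\omega-1$ annihilates $e_\omega$. By \eqref{eq:rankone} it acts on $\ker\ell_\omega$ as a multiplier of modulus one. Thus $\|(2\omega J_\omega-1)\psi\|=\|(1-Q)\psi\|$. A bounded idempotent $Q\ne0,1$ on a Hilbert space satisfies $\|1-Q\|=\|Q\|$; see \cite{Sz}. With \eqref{eq:SK}, this gives
\[
\|2\omega J_\omega-1\|^2=\kappa(\omega).
\]

Let $0<\omega<\vartheta$. For $\psi\in\HH_\infty$ put $g=J_\omega\psi$ and $\phi=\psi+(\vartheta-\omega)g$. By \eqref{eq:resolvent}, the map $\psi\mapsto\phi$ is a bijection of $\HH_\infty$, and $J_\vartheta\phi=g$. Expanding both sides shows that
\[
2\omega\bigl(\|\phi\|^2-(\vartheta^2-\omega^2)\|g\|^2\bigr)=(\vartheta+\omega)\|\psi\|^2-(\vartheta-\omega)\|2\omega g-\psi\|^2 .
\]
Consequently
\begin{equation}\label{eq:equiv}
(\vartheta^2-\omega^2)\|J_\vartheta\|^2\le1\iff(\vartheta-\omega)\kappa(\omega)\le\vartheta+\omega\iff\vartheta\Psi(\omega)\le1 .
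\end{equation}
For $\omega\ge\vartheta$ the first and the last conditions hold trivially, so they are equivalent for all $\omega>0$. The eigenvectors $e_x$ show that $\|J_\vartheta\|\ge1/\vartheta$. Comparison with \eqref{eq:muc} now gives $\omega_c^2=\vartheta^2-\|J_\vartheta\|^{-2}$, which is the first claim. The first condition in \eqref{eq:equiv} persists when $\omega$ increases. Since $\vartheta$ is arbitrary, $\Psi$ is nonincreasing.
\end{proof}

\subsection{Identification of the threshold}

\begin{proof}[Proof of Theorem~\ref{thm:critical}]
(i) By Proposition~\ref{prop:norm}, $\|K_\vartheta\|=\mu/\mu_c<1$ on $\HH_\infty$. By continuity and \eqref{eq:below}, $C_\theta\ge c$ for all $\theta$ near $\vartheta$, all $T$ and all $R$. The differences $C_\theta-C_\vartheta$ are Hilbert--Schmidt, so the laws are equivalent by the Feldman--H\'ajek theorem. Since $\mu<\mu_c\le\vartheta$, Proposition~\ref{prop:upper} gives $\sup_RI_T\le T\II_++o(T)$. Proposition~\ref{prop:stat} and Lemma~\ref{lem:opt} give the reverse inequality.

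\medskip
(ii) Now $\|K_\vartheta\|>1$. So for some finite $T$ there is a smooth function $\phi_1$ on $[0,T]$ with $\|K_\vartheta\phi_1\|>\|\phi_1\|$. Since $K_\vartheta$ is compact on $\HH_T$, there is a smooth $\phi_2$ satisfying the opposite strict inequality. The segment joining them avoids zero. After normalization, one of its points $\phi$ satisfies $\|K_\vartheta\phi\|=\|\phi\|=1$.

Define the contraction $R\psi=-\ip{\psi}{\phi}K_\vartheta\phi$. Under this coupling $W(\phi)=-V(K_\vartheta\phi)$, and hence
\[
Y(\phi)=V\bigl((K_\theta-K_\vartheta)\phi\bigr).
\]
This variable vanishes for $\theta=\vartheta$. For $\theta\ne\vartheta$ it is a nondegenerate Gaussian variable. Indeed, $J_\theta\phi=J_\vartheta\phi=g$ would give $\theta g-g'=\phi=\vartheta g-g'$, so that $g=0$ and $\phi=0$. The event $\{Y(\phi)=0\}$ therefore separates $\mathbf P^T_\vartheta$ from all the other laws.

\medskip
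(iii) We use $\E|\xi|^\beta=1/\cos(\pi\beta/2)=1/\sin\pi H$ and $\E\log|\xi|=0$. For $\nu=0$ they give $\kappa(\omega)=1/\sin\pi H$ for every $\omega$, and \eqref{eq:muc} yields the stated formula.

Let $\nu=1$. Since $\Psi$ is nonincreasing, $\mu_c=\vartheta$ if and only if $\vartheta\Psi(0+)\le1$. For $H=1/2$ we have $\Psi=0$. For $H>1/2$, the variable $\omega^{-\beta}f(\omega\xi)$ decreases to $c_H|\xi|^\beta$ as $\omega\downarrow0$. Hence $\kappa(0+)=1/\sin\pi H>1$ and $\Psi(0+)=\infty$.

Let $H<1/2$, so that $\beta>0$ and $\kappa(0+)=1$. Put $\gamma(x)=x-\log(1+x)$ and $\zeta=c_H|\omega\xi|^\beta$. Then
\[
\Psi(0+)=\lim_{\omega\to0}\frac{\log\kappa(\omega)}{2\omega},\qquad \log\kappa(\omega)=\E\gamma(\zeta)-\gamma(\E\zeta).
\]
If $\beta<1/2$, the bound $\gamma(x)\le x^2/2$ and dominated convergence give
\[
\log\kappa(\omega)\sim\tfrac12c_H^2\,\omega^{2\beta}\operatorname{Var}(|\xi|^\beta),
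\]
so $\Psi(0+)=\infty$. If $\beta\ge1/2$, then $\gamma(\E\zeta)=O(\omega^{2\beta})$, while monotone convergence gives
\[
\frac{\E\gamma(\zeta)}{2\omega}=\frac1\pi\int_0^\infty\frac{\gamma(c_H\lambda^\beta)}{\omega^2+\lambda^2}\,\dd\lambda
\ \longrightarrow\ \frac1\pi\int_0^\infty\frac{\gamma(c_H\lambda^\beta)}{\lambda^2}\,\dd\lambda
=\frac{c_H^{1/\beta}}\pi\int_0^\infty\frac{x^{1-1/\beta}}{1+x}\,\dd x .
\]
The last equality follows from $\gamma'(x)=x/(1+x)$ and Tonelli's theorem. For $\beta=1/2$ the integral diverges, and again $\Psi(0+)=\infty$. For $\beta>1/2$, that is, for $H<1/4$, Euler's beta integral gives
\[
\Psi(0+)=\frac{c_H^{1/\beta}}{|\sin(\pi/\beta)|}.
\]
The condition $\vartheta\Psi(0+)\le1$ is then the one stated in the theorem.
\end{proof}

\end{document}
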